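\documentclass[a4paper,10pt]{elsarticle}

\makeatletter
\def\ps@pprintTitle{\def\@oddhead{}\def\@evenhead{}\def\@oddfoot{}\def\@evenfoot{}}
\makeatother

\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newcommand{\XX}{\mathfrak{X}}
\newcommand{\domain}{\mathcal{R}(\mathfrak{X})}
\newcommand{\Su}{\mathcal{S}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\argmax}{\mathop{\rm arg~max}\limits}

\begin{document}

\begin{frontmatter}

\title{Mill's method of difference across reference levels:\\ A Kahn--Kalai--Linial theorem for coalitional rankings}
\author{Claude}
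\date{Autonomous unpublished manuscript}

\begin{abstract}
Mill's method of difference looks for a circumstance whose change alone turns a success into a failure. In a ranking of coalitions, success is relative to a reference level, and different levels may point to different individuals. We prove that every weak order on all the subsets of $n$ individuals has an individual who makes a difference at every reference level. Our main result is quantitative: there is an individual who makes a difference for a fraction at least $\ln n/(3000\,n)$ of the coalitions, simultaneously at all levels at which between one quarter and three quarters of the coalitions succeed. The order $\ln n/n$ is optimal. The underlying inequality holds for any range of levels, does not depend on their number, and reduces to the Kahn--Kalai--Linial theorem for a single level. We also prove versions for rankings of Friedgut's junta theorem and of the influence theorem for finite product spaces. Consequently, from a monotonic ranking alone one can select an individual whose Banzhaf value is at least $\ln n/(3000\,n)$ times the interquartile range of performances, in every cardinal game representing the ranking. Plurality, the lexicographic excellence solution and the ordinal Banzhaf index have no positive guarantee of this kind when $n\ge4$.
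\end{abstract}

\end{frontmatter}

\section{Introduction}\label{section:introduction}

This paper asks whether the cause of successful cooperation, in the sense of Mill's canons of induction \cite{Mill}, can be identified without first deciding how good a performance must be to count as a success.

The question belongs to the theory of \textit{social ranking solutions}, which evaluates individuals from a ranking of their coalitions \cite{Moretti2015,MorettiOzturk}. One motivation of this theory is that cardinal power indices depend on the numbers chosen to represent the ranking. Its solutions include the \textit{lexicographic excellence solution} (LES) \cite{Bernardi} and the \textit{ordinal Banzhaf index} (OBI) \cite{Khani}; see \cite{SAMindep,SAMcons,FritzMoretti} for recent axiomatic work. A rule that only selects the key individuals is called a \textit{coalitional social choice function} (CSCF) \cite{Konieczny}.

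Suzuki, Aleandri and Moretti \cite{SAM} proposed to read a CSCF as a method of causal inference, and they considered two meanings of success. In the \textit{relative interpretation}, a coalition succeeds if it beats a reference coalition, and the canons are imposed for every reference coalition. They showed that their first and second canons then each conflict with the fifth. In the \textit{absolute top interpretation}, only the best coalitions succeed, and this led them to a characterization of \textit{plurality}. A question remains behind the relative interpretation. Is there any individual who is a cause of success regardless of the reference, and how strong must the evidence for such an individual be?

We answer this question for the method of difference. Such an individual always exists (Proposition \ref{prop:existence}), although plurality, LES and OBI may all miss it (Proposition \ref{prop:classical}). Our main result (Theorem \ref{thm:main}) measures the evidence. For fixed $\alpha\in(0,1/2]$, one and the same individual makes a difference with probability at least of order $\ln n/n$ at all the levels where the proportion of successes lies in $[\alpha,1-\alpha]$. Neither monotonicity nor a bound on the number of levels is assumed. Theorem \ref{thm:junta} shows that, when the total evidence common to a range of levels is bounded, boundedly many individuals suffice to tell the coalitions above the range from those below it, up to a small error. We deduce that a maximin CSCF has a guarantee of optimal order under all cardinal representations at once (Corollary \ref{cor:cardinal}), and we extend the main result to independent circumstances with finitely many values (Corollary \ref{cor:graded}).

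The closest earlier results concern a single level, that is, one Boolean function. Kahn, Kalai and Linial (KKL) \cite{KKL} proved that a Boolean function with mean $p$ has a variable of influence at least of order $p(1-p)\ln n/n$, which matches the tribes example of Ben-Or and Linial \cite{BenOrLinial}. This was extended to product spaces in \cite{BKKKL} and sharpened in \cite{Talagrand}, and Friedgut \cite{Friedgut} showed that a function of small total influence is close to a function of few variables. Recent developments such as \cite{CG,Hopkins} also treat one function at a time. There are versions of KKL for real-valued functions \cite{KKKMS,YoungPfister}, but the variable they provide may change when the values are rescaled monotonically. We exchange the quantifiers: one variable serves for all the levels in the range, and hence for all rescalings. To our knowledge, this has not been shown before.

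Section \ref{section:model} sets up the model. Section \ref{section:result} contains the results, their proofs, and examples showing how far they are tight. Section \ref{section:conclusion} states what is left open.

\section{Model}\label{section:model}

\subsection{Basics}

Let $X=\{1,\dots,n\}$ with $n\ge3$, let $\XX:=2^X$, and let $\mu$ be the uniform probability measure on $\XX$. A \textit{coalitional ranking} is a weak order $\succsim$ on $\XX$, and $\domain$ is the set of these rankings.\footnote{We rank the empty coalition, as in \cite{SAMindep}. It is formally excluded in \cite{SAM}, although it occurs there in the second and fifth canons. Proposition \ref{prop:existence} needs it: without $\emptyset$, nobody would make a difference at both levels of the ranking whose three classes consist of $\{1\}$, of the other coalitions containing $1$, and of the rest.} We write $\succsim:\Sigma_1\succ\cdots\succ\Sigma_l$ for the ordered equivalence classes. For $\Gamma\subseteq\XX$, let $\Gamma[x]:=\{S\in\Gamma\mid x\in S\}$. Let $S^x$ be the symmetric difference of $S$ and $\{x\}$.

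A ranking is \textit{monotonic} if $S\supseteq S'$ implies $S\succsim S'$. A function $v\colon\XX\to\mathbb R$ \textit{represents} $\succsim$ if $S\succsim S'\Leftrightarrow v(S)\ge v(S')$. We put
\[
B_x(v):=\frac1{2^{n-1}}\sum_{S\subseteq X\setminus\{x\}}\bigl|v(S\cup\{x\})-v(S)\bigr|.
\]
When the ranking is monotonic, this is the Banzhaf value of $x$ in $v$.

\begin{definition}
A CSCF is a map $F\colon\domain\to\XX\setminus\{\emptyset\}$. We refer to three known examples.
\begin{itemize}
\item \textit{Plurality} $F^P$ selects the maximizers of $|\Sigma_1[x]|$.
\item \textit{LES} $F^L$ selects the lexicographic maximizers of $(|\Sigma_1[x]|,\dots,|\Sigma_l[x]|)$.
\item \textit{OBI} $F^{OBI}$ selects the maximizers of the number of $S\subseteq X\setminus\{x\}$ with $S\cup\{x\}\succ S$ minus the number with $S\succ S\cup\{x\}$.
\end{itemize}
\end{definition}

\subsection{Mill's method of difference and reference levels}

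As in \cite{SAM}, Mill's instances are coalitions and his circumstances are individuals. A \textit{level} is an integer $k$ with $1\le k<l$. If the reference coalition lies in $\Sigma_{k+1}$, the successful coalitions are those in
\[
\Su_k:=\Sigma_1\cup\cdots\cup\Sigma_k .
\]
The method of difference compares a success and a failure that differ in one circumstance only. We measure the evidence it gives for $x$ at level $k$ by
\[
d_x(k):=\mu\{S\in\XX\mid \text{exactly one of $S$ and $S^x$ belongs to }\Su_k\}.
\]
This is the \textit{influence} of $x$ on $\Su_k$. We say that $x$ \textit{makes a difference} at level $k$ if $d_x(k)>0$. In general, the favourable circumstance can be the presence or the absence of $x$. In a monotonic ranking it is always the presence, and counting the pairs $\{S,S^x\}$ gives
\begin{equation}\label{eq:agreement}
\frac{|\Su_k[x]|}{|\Su_k|}=\frac12+\frac{d_x(k)}{4\mu(\Su_k)} .
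\end{equation}
Thus, on monotonic rankings with $l\ge2$, plurality maximizes $d_x(1)$.

\begin{definition}
A \textit{window} is a nonempty interval of levels $\{s,\dots,t\}$. The \textit{persistent influence} of $x$ on the window is
\[
I_x:=\min_{s\le k\le t}d_x(k).
\]
We associate with the window the quantities
\begin{gather*}
K:=\sum_{x\in X}I_x,\qquad \delta:=\max_{x\in X}I_x,\\
p:=\mu(\Su_s),\qquad q:=1-\mu(\Su_t),\qquad \Lambda:=\ln\frac{(1-p)(1-q)}{pq}.
\end{gather*}
\end{definition}

Here $p>0$ is the proportion of coalitions that succeed throughout the window, and $q>0$ is the proportion that fail throughout it. The number $\Lambda\ge0$ is the logarithm of the ratio between the odds of success at the two ends. It vanishes when $s=t$.

\begin{example}\label{ex:firms}
Let $n\ge4$. A project works if at least two of the firms $1,2,3$ join it, and firm $4$ adds a small benefit in any case. Its performance is
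\[
v(S)=M\cdot\one\bigl[|S\cap\{1,2,3\}|\ge2\bigr]+\one[4\in S],\qquad M>1 .
\]
The induced ranking is monotonic and does not depend on $M$. It has three levels, with $\mu(\Su_k)=\frac14,\frac12,\frac34$. At these levels, firm $4$ has influences $\frac12,0,\frac12$, while each of the firms $1,2,3$ has influences $\frac14,\frac12,\frac14$. The most influential firm at the top level is therefore irrelevant at the middle level.
\end{example}

\subsection{Mill's canons as axioms for CSCFs}

Mill describes his first two methods as methods of elimination \cite[Book III, Chapter VIII]{Mill}. The last axiom below applies this idea at every level. The other three are from \cite{SAM}, where they express the first, second and fifth canons.

\begin{definition}
A CSCF $F$ satisfies the following axioms if the stated implication holds for all $\succsim\in\domain$ and $x\in X$.
\begin{itemize}
\item \textit{Top-agreement} (TAG): if $\bigcap\Sigma_1=\{x\}$, then $F(\succsim)=\{x\}$.
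\item \textit{Relative-difference} (RDF): if there is $S_0$ with $S\cup\{x\}\succ S_0\succsim S$ for all $S\subseteq X\setminus\{x\}$, then $F(\succsim)=\{x\}$.
\item \textit{Concomitant variation} (CV): if $S\cup\{x\}\succ S$ for all $S\subseteq X\setminus\{x\}$, then $x\in F(\succsim)$.
\item \textit{Relative elimination} (REL): if $d_x(k)=0$ at some level $k$, then $x\notin F(\succsim)$.
\end{itemize}
\end{definition}

\begin{definition}
Let $0\le\alpha\le\frac12$. The \textit{maximin CSCF} $F^\alpha$ selects $\argmax_{x\in X}I_x$ for the window of all levels $k$ with $\alpha\le\mu(\Su_k)\le1-\alpha$. If there is no such level, it selects $X$.
\end{definition}

\section{Results}\label{section:result}

In the proofs about a given window we use the following convention. For each $x$, choose a level $k(x)$ in the window with $d_x(k(x))=I_x$, and rename the individuals so that $k(1)\le\cdots\le k(n)$. Let $a$, $b$ and $f_j$ be the indicator functions of $\Su_s$, $\XX\setminus\Su_t$ and $\Su_{k(j)}$, respectively. Then
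\begin{equation}\label{eq:chain}
f_0:=a\le f_1\le\cdots\le f_n\le1-b,
\end{equation}
and the influence of $j$ on $f_j$ is $I_j$.

\subsection{On the consistency of relative elimination}

Each level may eliminate different individuals. We first show that they are never all eliminated.

\begin{proposition}\label{prop:existence}
The following statements hold.
\begin{enumerate}
\item[(i)] For any ranking and window, let $U:=\{x\mid I_x>0\}$. If $S\in\Su_s$ and $S'\notin\Su_t$, then $S\cap U\ne S'\cap U$. In particular, $\delta>0$.
\item[(ii)] $F^0$ satisfies REL.
\item[(iii)] REL implies RDF.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Suppose that $S\cap U=S'\cap U$. Let $Z_j$ agree with $S'$ on $\{1,\dots,j\}$ and with $S$ elsewhere. For each $j$ we have $f_j(Z_j)=f_j(Z_{j-1})$, because either $Z_j=Z_{j-1}$ or $j$ has no influence on $f_j$. By \eqref{eq:chain}, $f_j(Z_j)\ge f_{j-1}(Z_{j-1})$. Hence $f_n(S')\ge a(S)=1$, which contradicts $b(S')=1$.

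(ii) Apply (i) to the window of all levels. If $l=1$, REL requires nothing.

(iii) The premise of RDF says that $\Su_k=\XX[x]$ at some level $k$. Every $y\ne x$ is then eliminated, and $F(\succsim)$ is nonempty.
\end{proof}

For two levels, (i) is essentially the propositional case of Craig's interpolation theorem \cite{Craig}.

\begin{proposition}\label{prop:classical}
Let $n\ge4$. None of $F^P$, $F^L$ and $F^{OBI}$ satisfies REL, and neither does any CSCF satisfying TAG or CV. This remains true on the domain of monotonic rankings.
\end{proposition}

\begin{proof}
In Example \ref{ex:firms} we have $\bigcap\Sigma_1=\{4\}$, and firm $4$ improves every coalition it joins. Its OBI score is $2^{n-1}$, while the other scores are at most $2^{n-2}$. All the listed CSCFs therefore select firm $4$, but $d_4(2)=0$.
\end{proof}

\subsection{An individual who is influential throughout the window}

Proposition \ref{prop:existence} guarantees only one decisive pair of coalitions per level. Our main theorem gives much more.

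\begin{theorem}\label{thm:main}
For every coalitional ranking and every window,
\begin{equation}\label{eq:total}
K\ \ge\ \frac{pq}{28(1+\Lambda)}\,\ln\frac1\delta .
\end{equation}
Consequently,
\begin{equation}\label{eq:max}
\max_{x\in X}\ \min_{s\le k\le t}\ d_x(k)\ \ge\ \frac{pq}{56(1+\Lambda)}\cdot\frac{\ln n}{n}.
\end{equation}
\end{theorem}

For $s=t$ we have $q=1-p$ and $\Lambda=0$, and this is the KKL theorem, up to the value of the constant. The usual proof of KKL bounds the high Fourier degrees of a function by its total influence. That step is unavailable here: we control only one influence of each $f_j$, and every level may have total influence far larger than $K$.

Instead, we start from a random coalition in $\Su_s$ and redraw the memberships of $1,\dots,n$ in turn, skipping $j$ whenever $j$ is decisive, or nearly so, for $f_j$. We show that the outcome rarely leaves $\Su_t$, even after a little noise is added (Lemma \ref{lem:stay}). On the other hand, if all the $I_j$ are small, the noisy outcome is almost uniform (Lemma \ref{lem:key}). In this second step, the splitting by Fourier degree comes from \cite{KKL}, and the use of martingale differences follows \cite{FalikSam,Rossignol}.

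\vspace{.5\baselineskip}
\noindent\textbf{\textit{Notation.}}
Expectations, inner products and norms of functions on $\XX$ refer to $\mu$. Define
\[
E_jg(S):=\tfrac12\bigl(g(S)+g(S^j)\bigr),\qquad L_j:=\Id-E_j .
\]
These are commuting orthogonal projections. For $J\subseteq X$, the operator $E^J:=\prod_{j\notin J}E_j$ is the conditional expectation given $S\cap J$. Let $\Delta_j:=2|L_jf_j|$. It is the indicator that $j$ is decisive for $f_j$, so $\Ex\Delta_j=I_j$.

For $\varepsilon\in(0,1]$, define the noise operators
\[
N_j:=\Id-\varepsilon L_j,\qquad N_{<j}:=N_1\cdots N_{j-1},\qquad N:=N_1\cdots N_n .
\]
They are self-adjoint and preserve order and expectation. Write $\hat g(R):=\langle g,\chi_R\rangle$, where the functions $\chi_R(S):=(-1)^{|R\cap S|}$, $R\subseteq X$, form an orthonormal basis. Then $N\chi_R=(1-\varepsilon)^{|R|}\chi_R$. We use Bonami's hypercontractive inequality \cite{Bonami} in the following form \cite[Chapter 9]{ODonnell}: for every $g\colon\XX\to\mathbb R$,
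\begin{equation}\label{eq:bonami}
\sum_{R\subseteq X}3^{-|R|}\hat g(R)^2\le\|g\|_{4/3}^2 .
\end{equation}

\vspace{.5\baselineskip}
\noindent\textbf{\textit{Sweeps.}}
Let $P_1,\dots,P_n\subseteq\XX$ be such that $S\in P_j\Leftrightarrow S^j\in P_j$. The \textit{sweep} with \textit{frozen sets} $P_1,\dots,P_n$ is the sequence
\[
u_0:=a,\qquad u_j:=Q_ju_{j-1},\qquad\text{where }Q_j:=E_j+\one_{P_j}L_j .
\]
On each pair $\{S,S^j\}$, the operator $Q_j$ does nothing if the pair lies in $P_j$, and averages the two values otherwise. So $Q_j$ is an order-preserving orthogonal projection that fixes constants, and $E_jQ_j=E_j$. It follows that $0\le u_j\le1$, $\Ex u_j=p$ and $|L_ju_j|\le\frac12\one_{P_j}$. By Pythagoras' theorem,
\begin{equation}\label{eq:energy}
\|u_n-p\|_2^2+\sum_{j=1}^n\|u_j-u_{j-1}\|_2^2=p(1-p).
\end{equation}

Now let $J\subseteq X$, possibly empty, be such that $P_j=\XX$ for all $j\in J$. Put $\Pi_j:=\prod_{i>j,\,i\notin J}E_i$, so that $\Pi_0=E^J$ and $\Pi_n=\Id$. For $i>j$ we have $\Pi_jQ_i=\Pi_j$, since either $Q_i=\Id$ or $\Pi_j=\Pi_jE_i$. Hence $\Pi_ju_n=\Pi_ju_j$, and in particular $E^Ju_n=E^Ja$. Moreover, $\Pi_j-\Pi_{j-1}$ equals $0$ for $j\in J$ and $L_j\Pi_j$ for $j\notin J$. Therefore
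\begin{equation}\label{eq:martingale}
u_n-E^Ja=\sum_{j\notin J}z_j,\qquad z_j:=(\Pi_j-\Pi_{j-1})u_n=\Pi_jL_ju_j .
\end{equation}
Conditional expectations contract norms, so
\begin{equation}\label{eq:znorm}
\|z_j\|_r\le\tfrac12\mu(P_j)^{1/r}\qquad(r\ge1).
\end{equation}
Finally, $\hat z_j(R)\ne0$ only if $j$ is the largest element of $R\setminus J$. Thus the $z_j$ have disjoint Fourier supports, none of which contains $\emptyset$.

\vspace{.5\baselineskip}
The first lemma extends Harper's edge-isoperimetric inequality \cite{Harper} to windows, by adapting its standard entropy proof.

\begin{lemma}\label{lem:harper}
We have $K\ge2p\log_2\frac1{1-q}$ and $K\ge2q\log_2\frac1{1-p}$. In particular, $K\ge2pq$.
\end{lemma}

\begin{proof}
Take the sweep with $P_j=\{\Delta_j=1\}$ and $J=\emptyset$. Then $Q_jf_j=f_j$. By \eqref{eq:chain} and induction, $u_j\le f_j$ for all $j$. So $u_n$ vanishes outside $\Su_t$.

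Let $\Phi(y):=y\log_2y$, with $\Phi(0)=0$. For $0\le h\le y$,
\[
\tfrac12\bigl(\Phi(y+h)+\Phi(y-h)\bigr)-\Phi(y)\le h,
\]
because the left side is convex in $h$ and equality holds at $h=0$ and $h=y$. On each pair $\{S,S^j\}$, the function $\Pi_{j-1}u_n$ takes a single value $y$, and $\Pi_ju_n$ takes the nonnegative values $y\pm|z_j|$. Taking expectations, summing over $j$ and using \eqref{eq:znorm}, we get
\[
\Ex\Phi(u_n)-\Phi(p)\le\sum_j\|z_j\|_1\le K/2 .
\]
Jensen's inequality on $\Su_t$ gives $\Ex\Phi(u_n)\ge p\log_2\frac p{1-q}$. This proves the first inequality. The second follows by reversing the ranking, which exchanges $p$ and $q$. The last follows from $\log_2\frac1{1-q}\ge q$.
\end{proof}

In this proof, $\langle u_n,b\rangle=0$. With different frozen sets, we obtain a similar conclusion that survives noise.

\begin{lemma}\label{lem:stay}
Let $\varepsilon\in(0,1]$ and $\gamma>0$. If a sweep has $P_j\supseteq\{N_{<j}\Delta_j>\gamma\}$ for every $j$, then
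\[
\langle u_n,Nb\rangle\le\tfrac12\varepsilon K+\tfrac14\sqrt{\gamma K}.
\]
\end{lemma}

\begin{proof}
Let $G_j:=N_1\cdots N_j(1-f_j)$ for $0\le j\le n$. Then $\langle u_0,G_0\rangle=\langle a,1-a\rangle=0$, and $G_n\ge Nb$ by \eqref{eq:chain}. Hence
\begin{equation}\label{eq:telescope}
\langle u_n,Nb\rangle\le\sum_{j=1}^n\langle u_{j-1},G_j-G_{j-1}\rangle+\sum_{j=1}^n\langle u_j-u_{j-1},G_j\rangle .
\end{equation}

\noindent\textit{The first sum.} Since $N_j(1-f_j)=1-f_j+\varepsilon L_jf_j$ and $f_j\ge f_{j-1}$,
\[
G_j-G_{j-1}=N_{<j}\bigl(\varepsilon L_jf_j-(f_j-f_{j-1})\bigr)\le\tfrac\varepsilon2N_{<j}\Delta_j .
\]
As $0\le u_{j-1}\le1$, the $j$th term is at most $\varepsilon I_j/2$. The sum is at most $\varepsilon K/2$.

\noindent\textit{The second sum.} The function $u_j-u_{j-1}=-(\Id-Q_j)u_{j-1}$ lies in the range of the orthogonal projection $\Id-Q_j$. In the $j$th term we may therefore replace $G_j$ by
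\[
H_j:=(\Id-Q_j)G_j=-(1-\varepsilon)\,\one_{\XX\setminus P_j}\,N_{<j}L_jf_j .
\]
We have $|H_j|\le\frac12\one_{\XX\setminus P_j}N_{<j}\Delta_j$, and $N_{<j}\Delta_j\le\gamma$ outside $P_j$. So $H_j^2\le\frac\gamma4N_{<j}\Delta_j$ and $\|H_j\|_2^2\le\gamma I_j/4$. By the Cauchy--Schwarz inequality and \eqref{eq:energy}, the second sum in \eqref{eq:telescope} is at most
\[
\sqrt{p(1-p)}\,\sqrt{\gamma K/4}\le\tfrac14\sqrt{\gamma K}.\qedhere
\]
\end{proof}

The next inequality yields both of our theorems. Put
\[
\sigma:=\sqrt{p(1-p)q(1-q)}=pq\,e^{\Lambda/2}.
\]

\begin{lemma}\label{lem:key}
Let $\varepsilon,\theta\in(0,1]$ and $J:=\{j\mid I_j>\theta\}$. Then
\[
\langle E^Ja,Nb\rangle\le\varepsilon K+\sigma\,\theta^{\varepsilon/14}+\frac{\theta^{1/6}}{8\varepsilon}.
\]
\end{lemma}

\begin{proof}
Let $\gamma:=\theta^{1/6}$. Take $P_j:=\XX$ for $j\in J$, and $P_j:=\{N_{<j}\Delta_j>\gamma\}$ for $j\notin J$. These sets define a sweep, because $\Delta_j$, and hence $N_{<j}\Delta_j$, is invariant under $S\mapsto S^j$. Lemma \ref{lem:stay} gives
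\begin{equation}\label{eq:part1}
\langle u_n,Nb\rangle\le\tfrac12\varepsilon K+\tfrac14\sqrt K\,\theta^{1/12}.
\end{equation}

Let $z:=u_n-E^Ja=u_n-E^Ju_n$. Then $\hat z(\emptyset)=0$, and $\|z\|_2^2\le\|u_n-p\|_2^2\le p(1-p)$ by \eqref{eq:energy}. For $j\notin J$, Markov's inequality gives $\mu(P_j)\le I_j/\gamma$. Apply \eqref{eq:bonami} to each $z_j$ in \eqref{eq:martingale}. Their Fourier supports are disjoint, so \eqref{eq:znorm} yields
\[
\sum_R3^{-|R|}\hat z(R)^2\le\sum_{j\notin J}\|z_j\|_{4/3}^2\le\frac14\sum_{j\notin J}\Bigl(\frac{I_j}\gamma\Bigr)^{3/2}\le\frac{K\theta^{1/2}}{4\gamma^{3/2}}=\frac{K\theta^{1/4}}4 .
\]
Let $m:=\frac1{14}\ln\frac1\theta$. Since $\frac{\ln3}{14}<\frac1{12}$, we have $3^m\le\theta^{-1/12}$, and so
\[
\sum_{|R|\le m}\hat z(R)^2\le\tfrac14K\theta^{1/6}.
\]
Split $\langle z,Nb\rangle=\sum_{R\ne\emptyset}(1-\varepsilon)^{|R|}\hat z(R)\hat b(R)$ into the terms with $|R|\le m$ and those with $|R|>m$. In the latter, $(1-\varepsilon)^{|R|}\le e^{-\varepsilon m}=\theta^{\varepsilon/14}$. Since $\sum_{R\ne\emptyset}\hat b(R)^2=q(1-q)\le\frac14$, the Cauchy--Schwarz inequality gives
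\begin{equation}\label{eq:part2}
|\langle z,Nb\rangle|\le\tfrac14\sqrt K\,\theta^{1/12}+\sigma\,\theta^{\varepsilon/14}.
\end{equation}
Add \eqref{eq:part1} and \eqref{eq:part2}, and use $\frac12\sqrt K\,\theta^{1/12}\le\frac12\varepsilon K+\frac{\theta^{1/6}}{8\varepsilon}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\lambda:=\ln(1/\delta)$, which is finite by Proposition \ref{prop:existence}. We prove that $pq\lambda\le28(1+\Lambda)K$ in three cases.

Case 1) $\lambda\le7\Lambda+14$. Lemma \ref{lem:harper} gives $pq\le K/2$, so $pq\lambda\le7(1+\Lambda)K$.

Case 2) $\lambda\le12\ln\frac1{pq}$. We have
\[
\ln\frac1{pq}=\Lambda+\ln\frac1{1-p}+\ln\frac1{1-q}.
\]
The three inequalities of Lemma \ref{lem:harper} give $pq\ln\frac1{pq}\le\frac12\Lambda K+\frac12K+\frac12K$. Hence $pq\lambda\le12(1+\Lambda)K$.

Case 3) Neither of the above holds. Apply Lemma \ref{lem:key} with $\theta=\delta$ and $\varepsilon=(7\Lambda+14)/\lambda<1$. Then $J=\emptyset$, so its left side is $pq$. On its right side,
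\[
\sigma\delta^{\varepsilon/14}=pq\,e^{\Lambda/2}e^{-\Lambda/2-1}=\frac{pq}e .
\]
Also $e^{-\lambda/12}\le pq$ and $\lambda e^{-\lambda/12}\le12/e$, so
\[
\frac{\delta^{1/6}}{8\varepsilon}\le\frac{\lambda e^{-\lambda/6}}{112}\le\frac{12}{112\,e}\,pq .
\]
These two terms add up to less than $pq/2$. Therefore $pq\le2\varepsilon K$, that is, $pq\lambda\le(14\Lambda+28)K$. This completes the proof of \eqref{eq:total}.

If $\delta\ge n^{-1/2}$, then \eqref{eq:max} follows from $\sqrt n\ge\ln n$. Otherwise $\lambda\ge\frac12\ln n$, and \eqref{eq:max} follows from \eqref{eq:total} and $K\le n\delta$.
\end{proof}

\subsection{Separating success from failure with few individuals}

By Proposition \ref{prop:existence}(i), the individuals of zero persistent influence can all be ignored when we distinguish the coalitions above a window from those below it. We now show that those of small persistent influence can all be ignored as well, at the cost of a small error. This is a version for rankings of Friedgut's junta theorem \cite{Friedgut}.

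\begin{theorem}\label{thm:junta}
Fix a coalitional ranking, a window and $\eta\in(0,\frac12]$. Let
\[
D:=\frac{1+K}{\eta^2}\ln\frac1\eta,\qquad J:=\{x\in X\mid I_x>e^{-56D}\}.
\]
Then $|J|\le e^{57D}$, and there is a family $\mathcal H\subseteq2^J$ such that
\begin{equation}\label{eq:error}
\mu\{S\in\Su_s\mid S\cap J\notin\mathcal H\}+\mu\{S\notin\Su_t\mid S\cap J\in\mathcal H\}\le\eta .
\end{equation}
\end{theorem}

\begin{proof}
Since $K\le D\le e^D$, we have $|J|\le Ke^{56D}\le e^{57D}$.

Let $\varepsilon:=\eta^2/(2+2K)$ and $\theta:=e^{-56D}=\eta^{28/\varepsilon}$. Then $\varepsilon K\le\eta^2/2$ and $\sigma\theta^{\varepsilon/14}\le\eta^2/4$. Moreover,
\[
\theta^{1/6}=\eta^{14/(3\varepsilon)}\le\eta^2\,2^{-1/\varepsilon}\le\eta^2\varepsilon .
\]
Put $\bar a:=E^Ja$ and $\bar b:=E^Jb$. As $E^J$ is an orthogonal projection commuting with $N$, Lemma \ref{lem:key} gives $\langle\bar a,N\bar b\rangle=\langle\bar a,Nb\rangle\le\eta^2$.

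Let $\mathcal H$ consist of the subsets of $J$ at which $\bar a\ge\bar b$. The left side of \eqref{eq:error} then equals $\Ex\min(\bar a,\bar b)$. Let $N'$ be the noise operator with parameter $1-\sqrt{1-\varepsilon}$, so that $N'N'=N$. Since $N'$ preserves order and expectation,
\[
\Ex\min(\bar a,\bar b)\le\Ex\min(N'\bar a,N'\bar b)\le\Ex\sqrt{N'\bar a\cdot N'\bar b}\le\sqrt{\langle\bar a,N\bar b\rangle}\le\eta.\qedhere
\]
\end{proof}

\subsection{Cardinal representations and graded circumstances}

List the coalitions as $S_1\succsim\cdots\succsim S_{2^n}$. For a representation $v$, define the \textit{interquartile range}
\[
\mathrm{IQR}(v):=v(S_{2^{n-2}})-v(S_{3\cdot2^{n-2}+1}).
\]
Call a level $k$ \textit{central} if $\frac14\le\mu(\Su_k)\le\frac34$.

\begin{corollary}\label{cor:cardinal}
Let $\succsim\in\domain$ and $x\in F^{1/4}(\succsim)$. Then:
\begin{enumerate}
\item[(i)] $d_x(k)\ge\frac{\ln n}{3000\,n}$ at every central level $k$;
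\item[(ii)] $B_x(v)\ge\frac{\ln n}{3000\,n}\,\mathrm{IQR}(v)$ for every $v$ representing $\succsim$;
\item[(iii)] if $\succsim$ is monotonic, then at every central level $x$ belongs to a proportion at least $\frac12+\frac{\ln n}{9000\,n}$ of the successful coalitions.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) If there are central levels, they form a window with $p,q\ge\frac14$ and $\Lambda\le\ln9$. Apply \eqref{eq:max} and note that $56\cdot16\,(1+\ln9)<3000$.

(ii) Let $c_k>0$ be the difference between the values of $v$ on $\Sigma_k$ and on $\Sigma_{k+1}$. For any two coalitions, $|v(S)-v(S')|$ is the sum of the $c_k$ over the levels at which exactly one of them succeeds. Hence
\begin{equation}\label{eq:coarea}
B_x(v)=\sum_{k=1}^{l-1}c_k\,d_x(k),\qquad \mathrm{IQR}(v)=\sum_{k\text{ central}}c_k ,
\end{equation}
and (ii) follows from (i).

(iii) This follows from (i) and \eqref{eq:agreement}.
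\end{proof}

The gaps $c_k$ in \eqref{eq:coarea} can be any positive numbers. So, if there is a central level, the infimum of $B_x(v)/\mathrm{IQR}(v)$ over all representations is exactly the persistent influence of $x$ on the central levels. Thus $F^{1/4}$ selects precisely the individuals with the best cardinal guarantee. In contrast, every CSCF listed in Proposition \ref{prop:classical} selects firm $4$ in Example \ref{ex:firms}, where $B_4(v)/\mathrm{IQR}(v)=1/(M+1)$ is arbitrarily small.

Mill also considers circumstances that vary in degree. To cover these, replace $\XX$ by a product $\Omega=\Omega_1\times\cdots\times\Omega_n$ of finite sets, and $\mu$ by any product probability measure with full support. An \textit{$x$-line} is a subset of $\Omega$ obtained by fixing all coordinates except $x$. For a weak order on $\Omega$, let $d_x(k)$ be the probability that the $x$-line through a random point meets both $\Su_k$ and its complement. The other definitions are unchanged. For one level, the next bound on $\delta$ is the theorem of Bourgain, Kahn, Kalai, Katznelson and Linial \cite{BKKKL}. We use their reduction, observing that it preserves inclusions.

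\begin{corollary}\label{cor:graded}
For every weak order on such a product space and every window,
\[
K\ge\frac{pq}{56(1+\Lambda)}\ln\frac1\delta\qquad\text{and}\qquad\delta\ge\frac{pq}{112(1+\Lambda)}\cdot\frac{\ln n}n .
\]
\end{corollary}

\begin{proof}
The proof of Proposition \ref{prop:existence}(i) shows again that $\delta>0$. All the quantities are continuous in the marginal probabilities, so we may assume that these are multiples of $2^{-m}$ for some $m\ge1$. After splitting points into equivalent copies, we may assume that each $\Omega_x$ is $\{0,\dots,2^m-1\}$ with the uniform measure.

To \textit{sort} a set in direction $x$, move its points on every $x$-line to the highest positions of that line. Sorting preserves measure and inclusion, and so it also preserves the property of being increasing in another direction. It leaves the influence of $x$ unchanged. It does not increase the influence of $y\ne x$. Indeed, in a plane with directions $x$ and $y$, let $h_-$ and $h_+$ be the least and greatest numbers of points of the set on an $x$-line. Before sorting, at least $h_+$ of the $y$-lines meet the set and at most $h_-$ are contained in it. After sorting, both bounds are attained.

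Sorting every $\Su_k$ in directions $1,\dots,n$ thus gives a chain of increasing sets with the same measures and no larger influences. Write each coordinate in binary, and regard the $nm$ digits as individuals. On an $x$-line, a sorted set is an upper interval. If this interval is neither empty nor full, at most $2^i$ of the $2^{m-1}$ pairs differing only in the digit of weight $2^i$ cross its boundary. Hence the persistent influence of that digit is at most $2^{i-m+1}I_x$, for $0\le i<m$.

The new coalitional ranking therefore has the same $p$ and $q$, and its parameters satisfy $K'\le2K$ and $\delta'\le\delta$. Now \eqref{eq:total} gives the first inequality. The second follows as in the proof of Theorem \ref{thm:main}.
\end{proof}

\subsection{On the tightness of the bounds}

We have not tried to optimize the numerical constants. The following proposition concerns the orders of magnitude.

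\begin{proposition}\label{prop:tight}
The following statements hold.
\begin{enumerate}
\item[(i)] The order $\ln n/n$ in \eqref{eq:max} and Corollary \ref{cor:cardinal} is optimal, even for monotonic rankings and even if the selection may depend on $v$.
\item[(ii)] There are windows with arbitrarily large $\Lambda$ for which $K\le\frac{12\,pq}{1+\Lambda}\ln\frac1\delta$. Thus the factor $1+\Lambda$ in \eqref{eq:total} is necessary.
\item[(iii)] For each $\eta\in\{2^{-4},2^{-5},\dots\}$, there are windows with arbitrarily large $K$ such that any $J$ and $\mathcal H$ satisfying \eqref{eq:error} have $|J|>2^{K/(32\eta^2)-3}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The tribes construction \cite{BenOrLinial} (see \cite[Section 4.2]{ODonnell}) gives, for all large $n$, an increasing family of measure between $\frac14$ and $\frac34$ on which all influences are $O(\ln n/n)$. Rank this family above its complement. Then $B_x(v)=d_x(1)\,\mathrm{IQR}(v)$ for every $x$ and every representation $v$.

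For (ii) and (iii), partition $X$ into $X_1,X_2,X_3$. Let $\varphi,\psi,g$ be $\{0,1\}$-valued functions of $S\cap X_1$, $S\cap X_2$ and $S\cap X_3$, respectively, with $\Ex\varphi=\Ex\psi=r:=2^{-h}$ for an integer $h\ge1$, and $\Ex g=\frac12$. Consider the ranking whose families $\Su_1,\Su_2,\Su_3$ have the indicators
\[
\varphi g\ \le\ \varphi\max(g,1-\psi)\ \le\ \max(g,1-\psi),
\]
and take the window of all three levels. Then $a=\varphi g$, $b=\psi(1-g)$ and $p=q=r/2$. The members of $X_1$ make no difference at level $3$, and those of $X_2$ make none at level $1$. For $x\in X_3$, the influences at the three levels are $r$, $r^2$ and $r$ times the influence of $x$ on $g$. So $I_x$ is $r^2$ times that influence.

(ii) Let $g(S)=\one[x\in S]$ for some $x\in X_3$. Then $K=\delta=r^2=4pq$ and $\Lambda=2\ln\frac{2-r}r$, which tends to infinity with $h$. Since $\delta\le\frac14$, we have $1+\Lambda\le1+\ln4+\ln\frac1\delta\le3\ln\frac1\delta$. The claim follows.

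(iii) Let $r=8\eta$, and let $g$ be the standard address function: the memberships of $w$ individuals designate one of $2^w$ other individuals, and $g$ is the membership of the designated one. Its total influence is $w/2+1$, so $K=r^2(w/2+1)$. Let each of $X_1$ and $X_2$ consist of $h$ blocks of size $2^w$. Let $\varphi$, respectively $\psi$, indicate that $S$ has odd intersection with all the corresponding blocks.

Suppose that $|J|\le2^{w-1}$. Every block has a member outside $J$, so $E^J\varphi=E^J\psi=r$. For any $\mathcal H$, the left side of \eqref{eq:error} is at least
\[
\Ex\min(E^Ja,E^Jb)=r\,\Ex\min(E^Jg,1-E^Jg).
\]
By concavity, adding the $w$ address individuals to $J$ cannot increase the last expectation. After they are added, the conditional expectation of $g$ equals $\frac12$ whenever the designated individual is outside $J$, which has probability at least $\frac12$. The error is thus at least $r/4>\eta$. Hence \eqref{eq:error} requires $|J|>2^{w-1}=2^{K/(32\eta^2)-3}$.
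\end{proof}

By (iii), for large $K$ the exponent in Theorem \ref{thm:junta} is optimal up to a factor $O(\ln(1/\eta))$. For a single level, Friedgut's theorem needs only $2^{O(K/\eta)}$ individuals, so the quadratic dependence on $1/\eta$ is a new feature of rankings.

\section{Conclusion}\label{section:conclusion}

Mill's method of difference can be applied to a coalitional ranking without fixing a standard of success. Some individual makes a difference at every level, and some individual does so with probability at least of order $\ln n/n$ at all the central levels together. Up to a constant factor, this is all that can be guaranteed even for one balanced level. The maximin CSCF $F^{1/4}$ selects such an individual, and so attains from ordinal information the best worst-case order available with cardinal information. Requiring a cause at every level has a price: for $n\ge4$, it excludes top-agreement and concomitant variation.

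Two quantitative points remain open. The factor $1+\Lambda$ is necessary in \eqref{eq:total}, but we do not know whether it can be removed from \eqref{eq:max}. Nor do we know whether the factor $\ln(1/\eta)$ is needed in Theorem \ref{thm:junta}. An axiomatic characterization of the maximin CSCFs would also be of interest.

\end{document}
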